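# Non-Oscillation of Time-Dependent Gradient Flows and Second-Order Sequential Optimality for Tame Nonlinear Semidefinite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known methods for second-order sequential optimality in nonlinear semidefinite optimization (NSDP) enforce a curvature test and give conclusions along subsequences. We show that continuous steepest descent on the quadratic penalty function needs no such test. Suppose that the data and the penalty parameter $\rho(t)\to\infty$ are definable in a polynomially bounded o-minimal structure, for example semialgebraic. Then every bounded trajectory converges. If its limit is feasible, the multiplier estimates converge to a Lagrange multiplier or, after normalization, to a singular one. Outside a null set of initial points, such a limit also satisfies the second-order complementary approximate KKT (CAKKT2) conditions. No constraint qualification or strict complementarity is assumed. These results follow from an extension of Thom's non-oscillation property to time-dependent potentials: for a definable $C^1$ potential with locally Lipschitz spatial gradient, a gradient trajectory defined for all large times eventually stays inside or outside each definable set.

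**Mathematics Subject Classification:** 90C22; 90C46; 34C10; 03C64

## 1 Introduction

The subject of this paper is the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad G(x)\succeq0,\tag{NSDP}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^\ell$ and $G:\mathbb R^n\to\mathbb S^m$ are of class $C^2$.

When no constraint qualification (CQ) holds, optimality can still be expressed by sequences of approximate Karush–Kuhn–Tucker (KKT) points [1, 3]. Second-order conditions of this kind were introduced for nonlinear programming in [2]. Li, Yamakawa and Fukuda [17] defined them for (NSDP), under the names AKKT2 and CAKKT2, and derived them from the penalty function
$$\phi_\rho=f+\rho\mathcal P,\qquad \mathcal P(x)=\tfrac12|h(x)|^2+\tfrac12|\Pi(-G(x))|^2 .$$
Here $\Pi$ is the projection onto the positive semidefinite cone. Their method needs points where $\nabla\phi_\rho$ is small and a generalized Hessian is almost positive semidefinite, and its analysis assumes that these can be found. Yamakawa [19] changes the penalty function so that smooth second-order solvers apply. Both methods test curvature explicitly, and both analyses concern accumulation points.

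We ask whether the *penalty flow*
$$\dot x(t)=-\nabla\phi_{\rho(t)}(x(t)),\qquad x(1)=x^0,\tag{1.1}$$
produces these conditions by itself, with convergent multipliers. Saddle avoidance is known for smooth functions [15] and in the presence of an active manifold [7]. Those arguments do not apply to (1.1), because the Hessian jumps when an eigenvalue of $G$ changes sign and has no limit as $\rho\to\infty$. Convergence results for time-dependent gradient systems, such as [4, 5], assume convexity or a rapidly decaying perturbation.

The main task is to exclude endless switching. For a potential that does not depend on time, this is Thom's non-oscillation conjecture. It strengthens the gradient conjecture proved in [14], and it was established in the recent preprints [20, 21]. See also [8] for the gradient conjecture at infinity.

Our contributions are listed below. "Definable" always refers to a fixed polynomially bounded o-minimal structure.

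- **Non-oscillation with time dependence.** Let $F(t,x)$ be definable and $C^1$, with $\nabla_xF$ locally Lipschitz in $x$. Every solution of $\dot x=-\nabla_xF(t,x)$ on $[1,\infty)$, bounded or not, is non-oscillating. Every definable function of $(t,x(t))$ is therefore eventually monotone (Theorem 4.1 and Corollary 4.2).
- **Second-order stationarity without curvature tests.** For definable data and $\rho$, and outside a null set of initial points, bounded trajectories of (1.1) eventually pass both tests of [17] with tolerance $t^{\eta-1}$, for every $\eta>0$ (Theorem 5.2).
- **Primal and dual convergence without CQs.** If also $\rho\to\infty$, bounded trajectories converge and the inertia of $G$ stabilizes. At a feasible limit, the multiplier estimates converge, after normalization if they are unbounded. Outside the same null set, the limit is a CAKKT2 point (Theorem 5.3).

All results concern continuous time.

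The reduction to the displacement from a graph of bounded slope follows an idea of [20], although no result of [20, 21] is used. Lemma 2.3 is a parametric form of Kurdyka's construction [13], and Lemma 2.2 is a relative, with several parameters, of the sweeping estimate in [6]. Time dependence allows the potential to increase along a trajectory. We handle this with coordinates on spherical caps, a truncated Lyapunov function, and barriers that join two coordinate systems.

Section 2 collects the tools, and Section 3 recalls the optimality conditions. Section 4 proves non-oscillation, Section 5 applies it to (1.1), and Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, and $C$ for constants that may change from line to line. A variable used as a subscript denotes a partial derivative. For a vector field $V$, we put $Vu=du[V]$. "Eventually" means for all large $t$.

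Semialgebraic sets form a polynomially bounded o-minimal structure, and so do globally subanalytic sets. We use the following standard facts [9, 10]:

- smooth cell decomposition, definable choice, and dimension theory;
- uniform bounds on the number of intervals of monotonicity in a definable family;
- Hölder continuity of continuous definable functions on compact sets;
- joint continuity, outside a nowhere dense set of parameters, of a definable family of continuous functions.

A set is *thin* if it is closed and definable and has empty interior. A *type* $\mathfrak p$ is an ultrafilter of definable subsets of $\mathbb R^l$ that contains no thin set. A property holds *near* $\mathfrak p$ if it holds on some member of $\mathfrak p$, which may be taken open. Boundedness, limits, and the symbols $O$ and $o$ are understood accordingly.

Near a type, each definable function is $C^3$, has constant sign, and has a limit in $[-\infty,\infty]$. In particular, positive definable functions satisfy either $u=O(v)$ or $v=o(u)$. A curve *tends to* $\mathfrak p$ if it eventually lies in each member. A continuous curve that eventually avoids each thin set tends to a type, since it eventually avoids the boundary of each definable set.

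For a thin set $\Sigma\subset\mathbb R\times\mathbb R^k$, let $d_\Sigma(t,b)$ be the distance from $b$ to the fiber of $\Sigma$ over $t$. The distance to the empty set is $\infty$.

**Lemma 2.1.** *For each definable function $u(t,b)$ there is a thin set $\Sigma$ outside which $u$ is $C^1$ and $d_\Sigma|u_b|\le C|u|$. Hence $u$ changes by a factor $1+o(1)$ when $b$ moves by $o(d_\Sigma)$.*

*Proof.* Consider one coordinate $b_j$. By the preparation theorem [11, Theorem 2.1], finitely many definable sets cover the space, and on each of them $u=|b_j-\theta|^\lambda u_1u_2$. Here $\lambda$ is real, $\theta$ and $u_1$ are definable and independent of $b_j$, and $|u_2-1|<1/2$.

Let $\Sigma$ contain the boundaries of these sets and the graphs of the functions $\theta$. Enlarge it so that, outside it, $u$ is $C^2$ and the signs of $u$, $\partial_ju$ and $\partial_j(\partial_ju/u)$ are locally constant. Take the segment centered at $b$, in direction $j$, of half-length $d_\Sigma/2$. On it, either $u=0$ or $\log|u|$ varies by at most a constant. The monotone function $|\partial_ju/u|$ is at least its central value on one half of the segment, which gives the bound. ∎

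**Lemma 2.2.** *Let $\mathfrak p$ be a type on $\mathbb R^l$ and $S$ a definable set of pairs $(p,z)$. Let $\alpha:S\to(\mathbb R^l)^*$ be definable, and let $\beta$ be a bounded definable map on $S$. Suppose that $|\alpha[p']|\le|\beta'|$ along each definable arc in $S$, except at finitely many points. Then there is a bounded definable map $a(p)$ such that, near $\mathfrak p$,*
$$|\alpha(p,z)[v]|\le|da(p)[v]|\qquad\text{for all }(p,z)\in S\text{ and }v\in\mathbb R^l .$$

*Proof.* We first show that the set $A(p)$ of covectors $\alpha(p,z)$ is bounded for $p$ outside a thin set. Otherwise, for some $j$, the values $\alpha[e_j]$ are unbounded over every point of a segment in direction $e_j$. Definable choice gives a definable family of lifts of this segment, indexed by $K>0$, on which $|\alpha[e_j]|\ge K$. Their images under $\beta$ have unbounded length. This is impossible, because $\beta$ is bounded and the number of intervals of monotonicity is bounded uniformly in $K$.

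Near $\mathfrak p$, the span of $A(p)$ has a constant dimension $\nu$. Choose definable $z_1(p),\dots,z_\nu(p)$ whose covectors span at least half the supremal $\nu$-volume. By Cramer's rule, each element of $A(p)$ is a combination of these covectors with coefficients in $[-2,2]$. Applying the hypothesis over line segments shows that $a=2\nu\,(\beta(p,z_j(p)))_{j\le\nu}$ works. ∎

In the next lemma, $\mathcal Z$ is a closed ball or a sphere. The symbol $\nabla E$ denotes the gradient in $z$, taken tangentially on a sphere.

**Lemma 2.3.** *Let $E(p,z)$ be definable and $C^1$ for $p$ near $\mathfrak p$ and $z\in\mathcal Z$. Near $\mathfrak p$ there are definable functions $c_1(p)<\dots<c_J(p)$ and a bounded definable function $\psi(p,e)$, continuous in $e\in\mathbb R$, with the following properties. Off the graphs of the $c_l$, the function $\psi$ is $C^1$ and $\psi_e>0$. Moreover,*
$$\psi_e(p,E)\,|\nabla E|\ge1\ \text{ if }E\notin\{c_1,\dots,c_J\},\qquad \min_l|E-c_l|\le C|\nabla E| .\tag{2.1}$$

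*Proof.* For each attained value $e$, choose definably a minimizer $\hat z(p,e)$ of $|\nabla E|$ on $\{E(p,\cdot)=e\}$. Cut the $(p,e)$-space by graphs $c_l$ into bands on which either no value is attained, or $\hat z$ is $C^1$ with coordinates monotone in $e$. In the second case $1=\langle\nabla E,\hat z_e\rangle$. Put
$$\psi(p,e)=\frac e{\sqrt{1+e^2}}+\int_{-\infty}^e\|\hat z_e\|_1,$$
with integrand zero where $\hat z$ is undefined. The integral is a finite sum of increments of bounded definable functions. Thus $\psi$ is bounded and definable, and the first inequality holds.

Refine the bands so that $\psi$ is $C^1$ and $\psi_e$ is monotone in $e$ on each. Then $\psi_e\min_l|e-c_l|\le2\sup|\psi|$, which gives the second inequality. ∎

Finally, write $X\in\mathbb S^m$ as $X=Q_X\Lambda_XQ_X^\top$, with $Q_X$ orthogonal and the eigenvalues $\lambda_i$ in nonincreasing order. With the convention $0/0=1$ and the entrywise product $\odot$, define
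$$(\mathcal B_X)_{ij}=\frac{[\lambda_i]_++[\lambda_j]_+}{|\lambda_i|+|\lambda_j|},\qquad \mathcal V_X[D]=Q_X\big(\mathcal B_X\odot Q_X^\top DQ_X\big)Q_X^\top .$$
The operator $\mathcal V_X$ belongs to the Clarke Jacobian $\partial\Pi(X)$ [18].

**Lemma 2.4.** *For all $X,Y\in\mathbb S^m$,*
$$|\Pi(X)-\Pi(Y)-\mathcal V_X[X-Y]|\le4\big(|Q_X-Q_Y|+|\mathcal B_X-\mathcal B_Y|\big)|X-Y| .$$

*Proof.* The left side is at most $2|X-Y|$. The diagonal entries of $\mathcal B_X$ and $\mathcal B_Y$ are $0$ or $1$, so we may assume that they agree. Then $Y'=Q_X\Lambda_YQ_X^\top$ satisfies $\Pi(X)-\Pi(Y')=\mathcal V_X[X-Y']$.

Put $D=Y'-Y$. The Hoffman–Wielandt inequality gives $|D|\le2|X-Y|$. Comparing entries gives
$$Q_X^\top\big(\Pi(Y')-\Pi(Y)\big)Q_Y=\mathcal B_Y\odot Q_X^\top DQ_Y .$$
Replace $Q_Y,\mathcal B_Y$ by $Q_X,\mathcal B_X$ in the resulting formula for $\Pi(Y')-\Pi(Y)$. This yields $\mathcal V_X[D]$, with the stated error. ∎

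## 3 Existing optimality conditions

Let $L(x,\mu,\Omega)=f(x)-\langle\mu,h(x)\rangle-\langle\Omega,G(x)\rangle$, and let $\bar x$ be feasible. For $x$ near $\bar x$, let the orthonormal columns of $U_0(x)$ span the eigenspaces of $G(x)$ whose eigenvalues tend to zero as $x\to\bar x$. Let $M_{\bar x}(x)$ be zero on this space and the inverse of $G(x)$ on its orthogonal complement. The perturbed critical subspace and the modified sigma-term of [17] are given by
$$S(x,\bar x)=\{d:\ Dh(x)d=0,\ U_0(x)^\top DG(x)[d]\,U_0(x)=0\},$$
$$d^\top\tilde\sigma_{\bar x}(x,\Omega)d=2\big\langle\Omega,\ DG(x)[d]\,M_{\bar x}(x)\,DG(x)[d]\big\rangle .$$

**Definition 3.1.** A sequence $(x^k,\mu^k,\Omega_k)$ with $x^k\to\bar x$ and $\Omega_k\succeq0$ is a *CAKKT sequence* if $\nabla_xL(x^k,\mu^k,\Omega_k)\to0$ and $G(x^k)\Omega_k+\Omega_kG(x^k)\to0$. It is a *CAKKT2 sequence* if, in addition, there are $\varepsilon_k\to0$ such that, for large $k$,
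$$d^\top\big(\nabla^2_{xx}L(x^k,\mu^k,\Omega_k)+\tilde\sigma_{\bar x}(x^k,\Omega_k)\big)d\ge-\varepsilon_k|d|^2\qquad\forall d\in S(x^k,\bar x).$$

*Robinson's CQ* requires that $Dh(\bar x)$ be surjective and that $G(\bar x)+DG(\bar x)[d]\succ0$ for some $d\in\ker Dh(\bar x)$. The *weak constant rank* property (WCR) requires that $\dim S(x,\bar x)$ be constant near $\bar x$. A Lagrange multiplier satisfies the *weak second-order necessary condition* (WSONC) if the inequality above holds at $\bar x$ with $\varepsilon_k=0$ [12].

With $\mu=-\rho h(x)$ and $\Omega=\rho\Pi(-G(x))$, we have $\nabla\phi_\rho(x)=\nabla_xL(x,\mu,\Omega)$. We use the generalized Hessian
$$A_\rho(x)=\nabla_{xx}^2L(x,\mu,\Omega)+\rho\,Dh(x)^\top Dh(x)+\rho\,DG(x)^*\mathcal V_{-G(x)}DG(x).$$

**Proposition 3.2** ([17, Theorems 5.3 and 4.8 and their proofs]). *Let $x^k\to\bar x$ with $\bar x$ feasible, let $\rho_k\to\infty$, and let $\nabla\phi_{\rho_k}(x^k)\to0$. Suppose that $\mathcal P^\vartheta\le C|\nabla\mathcal P|$ near $\bar x$ for some $\vartheta\in(0,1)$.*

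1. *The multipliers above give a CAKKT sequence.*
2. *It is a CAKKT2 sequence if $A_{\rho_k}(x^k)\succeq-\varepsilon_kI$ with $\varepsilon_k\to0$.*
3. *If moreover WCR holds and the multipliers converge, their limit satisfies WSONC.*

## 4 Non-oscillation of time-dependent gradient flows

**Theorem 4.1.** *Let $F:(0,\infty)\times\mathbb R^n\to\mathbb R$ be definable and $C^1$. Suppose that $\nabla_xF$ is locally Lipschitz in $x$, locally uniformly in $t$. Let $x:[1,\infty)\to\mathbb R^n$ solve $\dot x=-\nabla_xF(t,x)$. Then, for each definable set $S$, the point $(t,x(t))$ eventually stays in $S$ or eventually stays outside $S$.*

**Corollary 4.2.** *In this setting, let $u$ be definable. Then $u(t)=u(t,x(t))$ is eventually monotone, and for each $j$ it is eventually $C^j$. If it is bounded, then $t^ju^{(j)}(t)\to0$ for each $j\ge1$.*

*Proof.* The trajectory eventually lies in one $C^1$ cell on which $u$ is $C^1$. Hence $\dot u$ is again a definable function of $(t,x(t))$, and it eventually has constant sign. The same then holds for all derivatives.

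Suppose that $v=o(t^{-j})$ and that $\dot v$ is monotone. Then $\dot v(t)$ lies between the difference quotients over $[t/2,t]$ and $[t,2t]$, so $\dot v=o(t^{-j-1})$. Apply this repeatedly, starting from $v=u-\lim u$. ∎

The rest of this section proves Theorem 4.1.

### 4.1 Reduction to the displacement from a graph

For a definable set $S\subset\mathbb R\times\mathbb R^n$, let $\dim S$ be the dimension of its fiber over large $t$. Let $\delta_S(t)$ be the distance from $x(t)$ to that fiber.

A *$k$-sheet* is, after a permutation of the coordinates of $x$, a graph
$$M=\{(t,b,Y(t,b)):(t,b)\in D\}.$$
Here $D\subset\mathbb R\times\mathbb R^k$ is open and definable, $Y$ is definable and $C^3$, and $Y_b$ is bounded. For large $t$, every definable set is a finite union of sheets. To see this, split its cells according to the largest Plücker coordinate of the tangent space of the fiber, and use induction on the dimension.

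A $k$-sheet $M$ with $\delta_M$ eventually finite is a *$k$-model* if
$$\delta_S>0\text{ eventually}\quad\text{and}\quad\delta_M=o(\delta_S)\qquad\text{whenever }\dim S<k .$$
The set $\{x=0\}$ is a $0$-model.

**Lemma 4.3.** *Let $M$ be a $k$-model, and write $x(t)=(b^0(t),y(t))$. Then $(t,b^0(t))$ tends to a type $\mathfrak p$ containing $D$. The displacement $w=y-Y(t,b^0)$ satisfies $\delta_M\le|w|\le C\delta_M$ eventually, and $|w|=o(d_\Sigma(t,b^0))$ for every thin $\Sigma$.*

*Proof.* We may assume $\Sigma\supset\partial D$. The part $S$ of the closure of $M$ that lies over $\Sigma$ has $\dim S<k$.

For large $t$, choose a point $(b',Y(t,b'))$ of the sheet within $2\delta_M$ of $x(t)$. Join $b'$ by a segment to a nearest point of the fiber of $\Sigma$. The lift of this segment ends in $S$, so $\delta_S\le2\delta_M+Cd_\Sigma(t,b')$.

It follows that $d_\Sigma(t,b^0)>0$ eventually and that $\delta_M=o(d_\Sigma(t,b^0))$. The segment from $b'$ to $b^0$ therefore stays in $D$, and the remaining claims follow. ∎

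Fix a model. A positive definable function $g(t,b)$ is *small* if $g=o(d_\Sigma)$ near $\mathfrak p$ for every thin $\Sigma$. For $k=0$, every $g$ is small.

Let $\mathcal G$ be a possibly empty set of small functions that contains every positive definable $g'=O(g)$ whenever it contains $g$. Consider the cells
$$\{(t,b,R):\ (t,b)\in U,\ g_-(t,b)<R<g_+(t,b)\},\tag{4.1}$$
where $U\in\mathfrak p$, $g_-\in\mathcal G\cup\{0\}$, and $g_+$ is either $\infty$ or a positive definable function outside $\mathcal G$. By cell decomposition they generate a type, which we call the *neck* of $\mathcal G$. For small $g$, let $\mathfrak n_g$ be the neck of $\{g':g'=O(g)\}$.

Near a neck we have $g_-=o(R)$, $R=o(g_+)$ and $R=o(d_\Sigma(t,b))$. By Lemma 2.1, for any given cell (4.1), the ball of radius $R/2$ about $(b,R)$ stays in that cell near the neck. Thus, for thin $\Sigma'\subset\mathbb R^{k+2}$ and definable $u$,
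$$d_{\Sigma'}(t,b,R)\ge R/2,\qquad R\,(|u_b|+|u_R|)=O(|u|).\tag{4.2}$$
If $u$ is bounded, subtracting its limit improves the last bound to $o(1)$.

The analytic part of the proof is the following statement.

**Proposition 4.4.** *For a model with $k<n$, either $w=0$ eventually, or all of the following hold: $w\ne0$ eventually, $w/|w|$ converges, and $|w|/g(t,b^0)$ has a limit in $[0,\infty]$ for every positive definable $g$.*

*Proof of Theorem 4.1, given Proposition 4.4.* Let $k$ be the largest dimension of a model. If $k=n$, or if some $k$-model has $w=0$ eventually, the theorem follows from Lemma 4.3. Assume that neither holds.

Suppose first that some $k$-model has all the limits of $|w|/g$ equal to $0$ or $\infty$. Let $\bar w=\lim w/|w|$, say with $\bar w_1\neq0$. The set $M'=\{(t,b,Y+\tau\bar w):\tau\in\mathbb R\}$ is a $(k+1)$-sheet with $\delta_{M'}=o(|w|)$.

With a suitable sign, the map $(t,b,y)\mapsto(t,b,\pm(y_1-Y_1))$ sends the trajectory to a curve that tends to a neck. For large $t$, it sends each $S$ with $\dim S\le k$ into a thin set. It is also uniformly Lipschitz in $x$ within distance $|w|$ of $x(t)$. By (4.2), $\delta_S\ge|w|/C$. So $M'$ is a $(k+1)$-model, a contradiction.

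Hence, for every $k$-model $M$, some quotient $w/g$ has a finite nonzero limit $\bar w$. This has two consequences.

1. The function $g$ is small, so $Y+g\bar w$ has bounded slope near $\mathfrak p$. It defines a $k$-model $M'$ with $\delta_{M'}=o(\delta_M)$.
2. For each definable $S$, the function $\delta_S$ differs by at most $|w|$ from a definable function of $(t,b^0)$. So $\delta_S/\delta_M$ is either bounded or tends to $\infty$.

Call $S$ *close* if $\delta_S=O(\delta_M)$ for every $k$-model $M$. The whole space is close. By consequence 2, a close finite union has a close member. Choose a close sheet $M^*$ of least dimension.

A set $S$ of smaller dimension is not close, so $\delta_{M^*}=O(\delta_M)=o(\delta_S)$ for some $k$-model $M$. Thus $M^*$ is a model, and $\dim M^*\le k$. By the definition of a $k$-model, no set of dimension less than $k$ is close. Therefore $M^*$ is a close $k$-model, which contradicts consequence 1. ∎

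### 4.2 Two coordinate systems

Fix a model with $k<n$, and put $\Gamma(t,b)=(b,Y(t,b))$. Let the columns of $N(t,b)$ be a definable orthonormal basis of $\ker\Gamma_b^\top$. Both $\Gamma_b$ and $N$ have limits at $\mathfrak p$.

Lemma 2.1 gives $|\Gamma_{bb}|=O(1/d_\Sigma)$ for some $\Sigma$. Hence $|x(t)-\Gamma(t,\cdot)|^2$ is eventually strongly convex on a ball about $b^0$ whose radius is a small multiple of $d_\Sigma$. Its minimizer $b(t)$ is $C^1$ and satisfies $|b-b^0|\le|w|$. Put
$$\zeta=x-\Gamma(t,b),\qquad r=|\zeta| .$$
Then $w=(I+Y_bY_b^\top)\zeta'+o(r)$, where $\zeta'$ consists of the last $n-k$ coordinates of $\zeta$. Also $(t,b)$ tends to $\mathfrak p$, and $g(t,b)/g(t,b^0)\to1$ for positive definable $g$. It therefore suffices to prove Proposition 4.4 for $\zeta$ and $b$.

We represent the trajectory as $x=\Gamma+RZ(p,z)$, with $z\in\mathcal Z\subset\mathbb R^{n-k}$, in two ways.

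**The sphere chart** is defined near any neck. Here $p=(t,q)$, $q=(b,R)$, $\mathcal Z$ is the unit sphere, and $Z=Nz$. When $r>0$, the trajectory has coordinates $R=r$ and $z=N^\top\zeta/r$.

**The ball chart** is defined near $\mathfrak n_g$. Write $R=sg(t,b)$, $p=(t,s,q)$ and $q=b$, where $s$ is constant in time. Let $\mathcal Z=\{|z|\le2\}$ and
$$Z=Nz+\sigma v,\qquad v=\Gamma_b(\Gamma_b^\top\Gamma_b)^{-1}R_b,\qquad \sigma=\frac{1-|z|^2}{1+\sqrt{1+|v|^2(1-|z|^2)}} .$$
Lemma 2.1 gives $R_b=o(1)$, and a direct calculation gives $|Z|^2=1-2\sigma$.

For fixed $s$ and $t\to\infty$, rescale $b-b(t)$ and $x-\Gamma(t,b(t))$ by $R$. The ball chart then converges in $C^1$ to an invertible linear map, the limit of $(\Gamma_b,N)$. So the trajectory has $C^1$ coordinates in this chart whenever $t$ is large and $r\le\frac32sg$. They equal $b(t)+o(R)$ and $N^\top\zeta/R+o(1)$. When $r=sg$, they coincide with the sphere coordinates, because $\sigma=0$ for $|z|=1$.

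In both charts,
$$\Gamma_q^\top Z+\tfrac12(|Z|^2-1)R_q=0 .\tag{4.3}$$
Define
$$E(p,z)=F(t,\Gamma+RZ)+R\langle Z,\Gamma_t\rangle+\tfrac12(|Z|^2-1)RR_t,\qquad\gamma=|\nabla E|/R^2 .$$
The two functions $E$ agree for $|z|=1$.

For a definable function $c(p)$, let $V_c$ be the vector field with $t$-component $1$, with $s$-component $0$ in the ball chart, and with
$$\Gamma_q^\top(V_c\Gamma)+R_q\,(V_cR)=-c_q .\tag{4.4}$$
This determines $V_c$, because $\Gamma_q^\top\Gamma_q+R_qR_q^\top\succeq I$. By (4.2),
$$|V_c-V_{c'}|=O(|c-c'|/R).\tag{4.5}$$

Put $a_0=(N,v,1/t)$, omitting $v$ in the sphere chart. Below, $a$ and $a'$ denote bounded definable maps of $p$ that include $a_0$ among their components. Estimates along the trajectory are meant to hold whenever $p(t)$ lies in a suitable member of the neck.

**Lemma 4.5.** *In either chart, for each $c$ and $a$,*
$$|\dot z+R^{-2}\nabla E|\le\tfrac12\gamma+C|\dot a_0|,\tag{4.6}$$
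$$|\dot p-V_c|\le CR\,\big(\gamma+R^{-2}|E-c|+|\dot a_0|\big),\tag{4.7}$$
$$|\dot a-V_ca|=o\big(\gamma+R^{-2}|E-c|+|V_ca|\big).\tag{4.8}$$

*Proof.* Fix a time. By (4.3), $E$ is unchanged if $\Gamma_t$ and $R_t$ are replaced by the derivatives of $\Gamma$ and $R$ in the constant direction $\dot p$. After this replacement, the derivative of the formula for $E$ with respect to $Z$ is
$$R(\nabla_xF+\dot\Gamma+\dot RZ)=-R^2\dot Z .$$
Hence $\nabla E=-R^2Z_z^\top\dot Z$. Since $\dot Z=Z_z\dot z+O(|\dot a_0|)$ and $Z_z^\top Z_z=I+o(1)$, we obtain (4.6).

For each component of $q$, differentiation at fixed $z$ gives
$$\begin{aligned}E_q={}&-\langle\dot x,\Gamma_q+R_qZ\rangle-R^2\langle\dot Z,Z_q\rangle+R_q\big[\langle Z,\dot\Gamma\rangle+\tfrac12(|Z|^2-1)\dot R\big]\\&+R\big[\langle Z,\dot\Gamma_q\rangle+\tfrac12(|Z|^2-1)\dot R_q\big].\end{aligned}$$
The time derivative of (4.3) shows that the last bracket equals $-\langle\dot Z,\Gamma_q+R_qZ\rangle$. Substitute $\dot x=\dot\Gamma+\dot RZ+R\dot Z$ and use (4.3) once more:
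$$E_q=-\langle\Gamma_q,\dot\Gamma\rangle-R_q\dot R-R\langle\dot Z,\ 2\Gamma_q+2R_qZ+RZ_q\rangle .$$
The last term is $O(R(\gamma+|\dot a_0|))$. In view of (4.4), estimate (4.7) follows once we show
$$R\,|(E-c)_q|\le C\big(|\nabla E|+|E-c|\big)\qquad\text{for all }z\in\mathcal Z .$$

If this failed, definable choice would give a function $z(p)$ along which the inequality fails with $C$ replaced by a function tending to infinity. But $u(p)=E(p,z(p))-c(p)$ satisfies $(E-c)_q=u_q-z_q^\top\nabla E$. Applying (4.2) to $u$ and $z$ gives a contradiction.

Finally, (4.8) follows from (4.7), because $R|a_q|=o(1)$ and $|\dot a_0|\le|\dot a|$. ∎

### 4.3 Barriers and bounds on the length

The next two lemmas hold in either chart.

**Lemma 4.6.** *Let $c$ and $\Delta>0$ be definable functions of $p$, let $\Phi=(E-c)/\Delta$, and let $\Theta\subset[0,1]$ be an interval or a point. Suppose that $\Delta\le C|\nabla E|$ whenever $\Phi\in\Theta$. Near the neck, at least one of the following holds:*

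- *(wide) $\dot\Phi<0$ whenever $\Phi\in\Theta$;*
- *(narrow) $\Delta/R^2=O(|V_ca|)$ for some bounded definable $a$.*

*Proof.* On $\{\Phi\in\Theta\}$, apply Lemma 2.2 to $\alpha=\Phi_p/|\nabla\Phi|$, with $\beta$ a multiple of $(\Phi,z)$. Together with (4.6), this gives $\dot\Phi\le|\nabla\Phi|(C|\dot a|-\gamma/2)$ for some $a$.

On this set $R^{-2}|E-c|=O(\gamma)$, so (4.8) yields $\dot\Phi\le|\nabla\Phi|(2C|V_ca|-\gamma/4)$. If the second alternative fails, then $|V_ca|=o(\Delta/R^2)=o(\gamma)$, and the first one holds. ∎

Take $c_1<\dots<c_J$ and $\psi$ from Lemma 2.3. Write $V_l=V_{c_l}$ and $\Delta_l=c_{l+1}-c_l$. By (2.1), Lemma 4.6 applies to each *gap* $(c_l,\Delta_l)$ with $\Theta=[1/3,2/3]$. For $\theta\in\Theta$, the levels $c_l+\theta\Delta_l$ divide the real line into $J$ closed *zones*, and zone $l$ contains $c_l$.

**Lemma 4.7.** *There are a member $U$ of the neck and a constant $C_0$ such that the following holds for every $\theta\in[1/3,2/3]$. Each compact time interval on which the trajectory lies in the chart with $p\in U$ splits into at most $J$ intervals $I$. For each $I$, there is a zone $i$ visited by $E$ during $I$ such that*
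$$\int_I\big(|\dot z|+|\dot p-V_i|/R\big)\,dt\le C_0 .\tag{4.9}$$

*Proof.* We shrink $U$ finitely many times, independently of $\theta$ and of the time interval.

Apply Lemma 2.2 to $\psi(p,E)$ as in the preceding proof. It gives $a$ such that, off the graphs of the $c_l$,
$$|\psi_p[\dot p]/\psi_e+E_p[\dot p]|\le|\nabla E|\,|\dot a| .\tag{4.10}$$
Enlarge $a$ to include the maps that belong to the narrow gaps.

*Step 1: selection of one vector field.* The level in a wide gap is met at most once. Cut the time interval at these meetings. On a resulting interval $I$, let $i$ be a zone visited at an interior time. All zones visited at interior times are joined to $i$ by narrow gaps.

Across a narrow gap, (4.5) gives $|V_{l+1}a-V_la|=o(|V_la|)$. In zone $l$, (2.1) gives $|E-c_l|\le C|\nabla E|$. Therefore
$$R^{-2}|E-c_i|\le C(\gamma+|V_ia|)\qquad\text{on }I.\tag{4.11}$$
For each $a'$ that includes $a$, estimate (4.8) now reads $|\dot a'-V_ia'|=o(\gamma+|V_ia'|)$. Each component of $V_ia'$ has constant sign, and $a'$ is bounded. Integrating the components with these signs gives
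$$\int_I\big(|\dot a'|+|V_ia'|\big)\le C+o(1)\int_I\gamma .\tag{4.12}$$

*Step 2: a Lyapunov function.* By (4.6), (4.10) and Step 1, a large constant multiple $\omega>0$ of $|V_ia|$ satisfies, off the graphs,
$$\psi_p[\dot p]/\psi_e+\dot E\le\tfrac14|\nabla E|(\omega-\gamma).$$
Define
$$H(p,e)=\int_{-\infty}^e\min\{\psi_e,\ 1/(R^2\omega)\}.$$
This function is bounded. It is definable, because its integrand agrees piecewise with functions that have definable primitives. We may assume that $H$ is continuous on $U\times\mathbb R$, and $C^1$ off finitely many disjoint $C^1$ graphs $e=e_j(p)$ that include the $c_l$.

Since $0\le H_e/\psi_e\le1$, Lemma 2.2 applies to $\alpha=H_p-(H_e/\psi_e)\psi_p$ with $\beta=2(H,\psi)$. For a suitable $a'$ we obtain, off the graphs,
$$\dot H\le|\dot a'|+\tfrac14H_e|\nabla E|(\omega-\gamma)\le|\dot a'|+\tfrac14(\omega-\gamma).\tag{4.13}$$
For the second inequality, note that $H_e|\nabla E|=\min\{\psi_e|\nabla E|,\gamma/\omega\}$. This is at least $1$ when $\gamma\ge\omega$, and at most $1$ when $\gamma\le\omega$.

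*Step 3: the exceptional times.* Let $I_0$ be the closed set of times at which $E$ equals some $e_j$. On the set $\{(p,z,\lambda):E=e_j,\ \lambda>|\nabla E|\}$, apply Lemma 2.2 with $\alpha=(E-e_j)_p/\lambda$ and $\beta=z$. After enlarging $a'$, we get
$$\tfrac d{dt}(E-e_j)\le|\nabla E|\,(C|\dot a'|-\gamma/2)\qquad\text{when }E=e_j .$$
The left side vanishes at almost all such times. Hence $\gamma\le C|\dot a'|$ almost everywhere on $I_0$.

Include the functions $H(p,e_j(p))$ in $a'$. Split $I$ into finitely many pieces, each meeting at most one graph $e_j$. On such a piece, $H(p,E)-H(p,e_j)$ is continuous and vanishes on $I_0$. Integrating (4.13) over the components of the complement of $I_0$ therefore gives
$$\tfrac14\int_{I\setminus I_0}\gamma\le2\sup|H|+\int_I(3|\dot a'|+\omega).$$

Combining the two bounds with (4.12) yields $\int_I\gamma\le C+o(1)\int_I\gamma$. Thus $\int_I(\gamma+|\dot a|+|V_ia|)\le C$. Estimates (4.6), (4.7) and (4.11) now give (4.9). ∎

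### 4.4 Proof of Proposition 4.4

Let $\mathcal G$ consist of the positive definable functions $g$ with $\limsup_{t\to\infty}r/g>0$. They are all small. Let $\mathfrak n$ be the neck of $\mathcal G$.

Suppose that $0<\limsup r/g<\infty$ for some $g$. For a large fixed $s$, the trajectory eventually stays in the ball chart of $\mathfrak n_g$, with $p$ in the set given by Lemma 4.7. So $z$ converges. Hence $\zeta/g$ has a nonzero limit, which proves the proposition in this case.

From now on, every $\limsup r/g$ is $0$ or $\infty$. We show that either $r=0$ eventually, or $(t,b,r)$ tends to $\mathfrak n$. This is enough. In the latter case each $r/g$ tends to $0$ or $\infty$, and Lemma 4.7 in the sphere chart shows that $\zeta/r=Nz$ converges.

**The case $\mathcal G=\emptyset$.** Only the zeros of $r$ need attention. Put
$$\nu(t,b)=N^\top\big(\nabla_xF(t,\Gamma)+\Gamma_t\big).$$
If $\nu=0$ near $\mathfrak p$, the sheet is locally invariant. By uniqueness of solutions, $r$ is eventually zero or eventually positive.

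Otherwise $\nu\ne0$ near $\mathfrak p$. Put $\xi=N^\top\zeta$. For small $\xi$, the derivative $\frac d{dt}\langle\xi,\nu\rangle$ is a continuous definable function of $(t,b,\xi)$, and it equals $-|\nu|^2$ at $\xi=0$. It is therefore negative for $|\xi|\le g(t,b)$, with some positive definable $g$. Since $r=o(g)$, it is eventually negative along the trajectory. So $r>0$ eventually.

**The case $\mathcal G\ne\emptyset$.** Take $U$, $C_0$, $c_l$ and $V_l$ from Lemma 4.7, applied to the sphere chart of $\mathfrak n$. We may assume that $U$ is a cell (4.1) and that each gap is wide or narrow throughout $U$.

Let $g\in\mathcal G$ with $g\ge g_-$. We must show that $r/g\to\infty$, so suppose that $\liminf r/g<\infty$. Note that $U\in\mathfrak n_g$, and that $(t,b,r)\in U$ at all late times with $r>g$. In the remainder of the proof, $O$ and $o$ refer to $\mathfrak n_g$.

Let $\tilde c_j$ be the functions given by Lemma 2.3 in the ball chart of $\mathfrak n_g$. Fix $\theta\in[1/3,2/3]$ different from the limits of all the quotients $(\tilde c_j-c_l)/\Delta_l$. By (2.1), Lemma 4.6 then also applies to $(c_l,\Delta_l)$ in the ball chart, with $\Theta=\{\theta\}$.

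Put $\lambda_l=V_l\log(R/g)$. Call an index $l$ *rising* if $\lambda_l>0$ and $V_la=o(\lambda_l)$ for every bounded definable $a$. Define *falling* in the same way, with $\lambda_l<0$.

*Claim 1. There are a rising index $i$ and a falling index $j$ such that, for arbitrarily large $s$, both zones are visited at arbitrarily late times with $r\ge sg$.*

Let $K=\exp(J(2C_0+1))$. For each large $s$, the trajectory crosses the region $sg\le r\le Ksg$ in both directions at arbitrarily late times. During late crossings,
$$\big|\tfrac d{dt}\log(r/g)-\lambda_l\big|\le2|\dot p-V_l|/R .$$
By (4.9), each outward crossing contains an interval $I$ whose index satisfies $\int_I\lambda_i\ge1$. Likewise, each inward crossing contains one with $\int_I\lambda_j\le-1$. Some fixed pair $i,j$ occurs at arbitrarily late times for arbitrarily large $s$.

Every member of $\mathfrak n_g$ contains the trajectory over some such interval, so $\lambda_i>0$ near $\mathfrak n_g$. Let $a$ be bounded and definable. The components of $V_ia$ have constant signs near $\mathfrak n_g$, so (4.9) gives
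$$\int_I|V_ia|\le C\Big(\operatorname{osc}_Ia+C_0\sup_IR|a_q|\Big).$$
The right side can be made arbitrarily small, which excludes $\lambda_i=O(|V_ia|)$. Thus $i$ is rising, and similarly $j$ is falling.

*Claim 2. For each gap $l$ between zones $i$ and $j$, there is a bounded definable $a$ such that*
$$\Delta_l/R^2=O(|V_la|)+o(|\lambda_l|).\tag{4.14}$$

Suppose that the gap is wide in both charts, and fix a large $s$ as in Claim 1. Evaluate $(E-c_l)/\Delta_l-\theta$ in the sphere chart when $r\ge sg$, and in the ball chart when $r\le sg$. The two expressions agree at $r=sg$, so they define a continuous function of $t$.

At any late zero of this function, each applicable expression has a negative derivative. The function thus changes from positive to negative there, and it has at most one late zero. This contradicts the repeated visits to zones $i$ and $j$.

So the gap is narrow in one of the charts. For the sphere chart, this is (4.14). For the ball chart, it means $\Delta_l/R^2=O(|\tilde Va|)$, where $\tilde V$ is the field (4.4) of $c_l$ in that chart.

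Regard $\tilde V$ and $V_l$ as fields in the variables $(t,b,R)$, and write $V_l-\tilde V=(0,\delta b,\delta R)$. Both fields satisfy (4.4) in the ball chart, and $\tilde V$ preserves $R/g$. With $R_b=sg_b$, this gives
$$\Gamma_b^\top\Gamma_b\,\delta b+R_b\,\delta R=0,\qquad \delta R-R_b^\top\delta b=R\lambda_l .$$
Hence $|V_l-\tilde V|=O(R|\lambda_l|)$. By (4.2), $\tilde Va=V_la+o(|\lambda_l|)$, which proves Claim 2.

To finish, observe that (4.5) implies
$$\lambda_{l+1}-\lambda_l=O(\Delta_l/R^2),\qquad V_{l+1}a-V_la=o(\Delta_l/R^2)$$
for every bounded definable $a$. If $l$ is rising or falling and satisfies (4.14), then $\Delta_l/R^2=o(|\lambda_l|)$. So $l+1$ is of the same kind as $l$. Starting from $\min\{i,j\}$, we conclude that $i$ and $j$ are of the same kind, which is a contradiction. This proves Proposition 4.4 and Theorem 4.1. ∎

## 5 A penalty flow that generates AKKT2-type points

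**Assumption 5.1.** The $C^2$ maps $f,h,G$ and the $C^1$ function $\rho:(0,\infty)\to(0,\infty)$ are definable.

Under this assumption, Theorem 4.1 applies to $F(t,x)=\phi_{\rho(t)}(x)$. A *bounded trajectory* means a bounded solution of (1.1) on $[1,\infty)$.

**Theorem 5.2.** *Let Assumption 5.1 hold. Every bounded trajectory converges and satisfies $\nabla\phi_{\rho(t)}(x(t))=o(1/t)$. Moreover, there is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ such that every bounded trajectory with $x^0\notin\mathcal N$ satisfies, for each $\eta>0$,*
$$A_{\rho(t)}(x(t))\succeq-t^{\eta-1}I\qquad\text{for all large }t.\tag{5.1}$$

*Proof.* The first assertion is Corollary 4.2 for $u=x$. For the second, it suffices to fix a rational $\eta\in(0,1)$ and to consider trajectories in a fixed ball. We compare exponential expansion with a subexponential number of possible histories, as in the familiar relation between entropy and Lyapunov exponents.

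*Step 1: linearization.* Choose $Q_X$ definably, and put
$$u(x)=\big(x,\ Q_{-G(x)},\ \mathcal B_{-G(x)}\big).$$
On the ball, the second derivatives of the data are Hölder continuous with some exponent $\kappa\in(0,1]$. Also $1+\rho(t)\le Ct^\varrho$ for some $\varrho>0$. Lemma 2.4 and the product rule give
$$\big|\nabla\phi_{\rho(t)}(y)-\nabla\phi_{\rho(t)}(x)-A_{\rho(t)}(x)(y-x)\big|\le Ct^\varrho\,|u(y)-u(x)|^\kappa\,|y-x| .\tag{5.2}$$
Fix $K>(\varrho+1)/\kappa$ and an integer $j>K/\eta$.

*Step 2: a countable decomposition.* Choose definably an orthogonal matrix $W(t,x)$ that diagonalizes $A_{\rho(t)}(x)$, with the least eigenvalue $\lambda_{\min}$ first. Consider a trajectory for which (5.1) fails. By Theorem 4.1 and Corollary 4.2, there is an integer $T_0$ such that, for $t\ge T_0$,
$$\lambda_{\min}(t)<-t^{\eta-1},\qquad|u^{(i)}(t)|\le t^{-i}\quad(1\le i\le j),\qquad\int_{T_0}^\infty|\dot W|\le\tfrac1{20}.$$
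The first column of $W(T_0)$ lies within $1/10$ of a unit vector $e$ from a fixed finite set.

Fix $T_0$ and $e$, and let $S$ be the set of the corresponding points $x(T_0)$. The backward flow from time $T_0$ to time $1$ is locally Lipschitz. It therefore suffices to show that $S$ is null.

*Step 3: counting histories.* For large $T$, put $\delta=T^{-K}$ and $t_l=T_0(1+\delta^{1/j})^l$. For $t_l\le T$ and $0\le i<j$, record the bounded quantities $t_l^iu^{(i)}(t_l)$ to within $\delta$. This divides $S$ into at most $\exp(CT^{K/j}\log^2T)$ classes. By Taylor's formula, two trajectories $x,y$ in the same class satisfy
$$|u(y(t))-u(x(t))|\le C\delta\qquad(T_0\le t\le T).$$

*Step 4: the size of a class.* We use the standard estimate behind Levinson's theorem [16]. For $x,y$ in the same class, put
$$\xi(t)=\exp\Big(\int_{T_0}^t\lambda_{\min}\Big)\,W(t)^\top\big(y(t)-x(t)\big),$$
where $W$ and $\lambda_{\min}$ are taken along $x$. By (5.2),
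$$|\dot\xi+\Lambda(t)\xi|\le\epsilon(t)|\xi|,\qquad\int_{T_0}^T\epsilon\le\tfrac1{20}+CT^{\varrho+1-\kappa K}\le\tfrac1{10}.$$
Here $\Lambda(t)$ is diagonal and nonnegative, and its first entry is zero. Gronwall's inequality gives
$$|\xi_1(T)-\xi_1(T_0)|\le\big(\exp(1/10)-1\big)|\xi(T_0)| .$$
Boundedness of the trajectories gives $|\xi(T)|\le C\exp(-T^\eta/\eta)$. Thus, at time $T_0$,
$$|\langle y-x,e\rangle|\le\tfrac12|y-x|+C\exp(-T^\eta/\eta).$$

This inequality extends to the closure of the class. Every line parallel to $e$ therefore meets that closure in a set of diameter at most $C\exp(-T^\eta/\eta)$. By Fubini's theorem, the outer measure of $S$ is at most
$$C\exp\big(CT^{K/j}\log^2T-T^\eta/\eta\big),$$
which tends to zero as $T\to\infty$. ∎

Theorem 5.2 allows a constant $\rho$. For almost every starting point whose trajectory is bounded, the gradient flow thus reaches in finite time a point accepted by the subproblem test of [17], at any positive tolerance.

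For a growing penalty parameter, define the multiplier estimates
$$\mu(t)=-\rho(t)h(x(t)),\qquad\Omega(t)=\rho(t)\Pi(-G(x(t))).$$
A *singular multiplier* at a feasible point $\bar x$ is a nonzero pair $(\mu,\Omega)$ with
$$\Omega\succeq0,\qquad\langle\Omega,G(\bar x)\rangle=0,\qquad Dh(\bar x)^\top\mu+DG(\bar x)^*\Omega=0 .$$

**Theorem 5.3.** *Let Assumption 5.1 hold with $\rho(t)\to\infty$. Consider a bounded trajectory, and let $\bar x$ be its limit. Then $\nabla\mathcal P(\bar x)=0$, and the inertia of $G(x(t))$ is eventually constant. If $\bar x$ is feasible, the following statements hold.*

1. *The pair $(\mu(t),\Omega(t))$ converges to a Lagrange multiplier, or else its norm tends to infinity and its direction converges to a singular multiplier. Under Robinson's CQ, the first alternative holds.*
2. *For every sequence $t_k\to\infty$, the triples $(x(t_k),\mu(t_k),\Omega(t_k))$ form a CAKKT sequence. If $x^0\notin\mathcal N$, they form a CAKKT2 sequence.*
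3. *If $x^0\notin\mathcal N$ and both Robinson's CQ and WCR hold at $\bar x$, then the limiting multiplier satisfies WSONC.*

*Proof.* We have $\nabla\mathcal P(x(t))=-(\dot x+\nabla f)/\rho\to0$. Each value of the inertia corresponds to a definable set, so Theorem 4.1 shows that the inertia stabilizes.

Let $\bar x$ be feasible. The Łojasiewicz gradient inequality [13] gives $\mathcal P^\vartheta\le C|\nabla\mathcal P|$ near $\bar x$, for some $\vartheta\in(0,1)$. Statement 2 follows from Theorem 5.2 and Proposition 3.2.

By Corollary 4.2, the entries and the norm of $(\mu,\Omega)$ are eventually monotone. So are the entries of the normalized pair, when it is defined. Passing to the limit in the CAKKT conditions gives the two alternatives of statement 1.

Suppose that $d$ is a direction from Robinson's CQ. A singular multiplier would satisfy $\langle\Omega,G(\bar x)+DG(\bar x)[d]\rangle=0$. This forces $\Omega=0$ and then $\mu=0$, so no singular multiplier exists.

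Statement 3 now follows from Proposition 3.2. ∎

**Remark 5.4 (boundedness and feasibility).** If $f\ge0$ and $\rho$ is nondecreasing, then $\mathcal P+f/\rho$ is nonincreasing along (1.1). All trajectories are then bounded provided that $\mathcal P$ has bounded sublevel sets. The function $\mathcal P$ has finitely many critical values, so the limit is feasible whenever $\mathcal P(x^0)+f(x^0)/\rho(1)$ is below all the positive ones. If $h$ and $G$ are affine and the problem is feasible, convexity of $\mathcal P$ makes the limit of every bounded trajectory feasible.

**Remark 5.5 (the hypotheses).** Theorems 5.2 and 5.3 also hold for real analytic data and semialgebraic $\rho$. Multiply the data by a compactly supported semialgebraic $C^2$ cutoff, and exhaust $\mathbb R^n$ by countably many balls.

The set $\mathcal N$ is needed, since a trajectory may start at a strictly feasible saddle point.

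The assumption on $\rho$ cannot simply be dropped either. Take $f(x)=-x$ and $h(x)=x$, and let $\rho$ double very quickly after each of infinitely many long constant stretches. Then $\mu(t)$ oscillates between values near $-1$ and values near $-2$.

## 6 Conclusion

We proved non-oscillation for time-dependent gradient systems whose potential is $C^1$, has a locally Lipschitz spatial gradient, and is definable in a polynomially bounded o-minimal structure. For NSDP with definable data and a definable penalty parameter tending to infinity, every bounded trajectory of the quadratic penalty flow therefore converges. At a feasible limit its multipliers converge as well, after normalization if necessary. For almost every initial point, such a limit is a CAKKT2 point, without any CQ or strict complementarity.

Two questions remain open here. The first is whether the same conclusions hold for discrete gradient steps. The second is whether polynomial boundedness, which enters the proof of Theorem 4.1 through Lemma 2.1, can be removed.
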